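# Approximate Leave-One-Out without Smoothness, Strong Convexity or Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimators of the form

$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\;P(\beta),\qquad P(\beta):=\sum_{j=1}^n\ell(x_j^\top\beta-y_j)+R(\beta),\tag{1}$$

where $\ell$ and $R$ are convex and $p$ may grow in proportion to $n$. Approximate leave-one-out (ALO) formulas replace the $n$ refits of leave-one-out cross validation (LOOCV) by a linearization at $\hat\beta$. They break down when neither $\ell$ nor $R$ has curvature, as in the $\ell_1$ support vector machine, the quantile LASSO and basis pursuit. We prove that one modification repairs them for arbitrary convex regularizers, and for nonsmooth losses that include hard constraints. We smooth the loss, add a vanishing ridge term with a random centre, and linearize that problem. The resulting predictions are consistent for the exact leave-one-out predictions of the *unmodified* estimator, and the resulting risk estimate is consistent for its out-of-sample error. The features need four moments and nondegeneracy conditions, but need not be Gaussian or concentrated. The main step shows that all near-minimizers of (1) are asymptotically equal, although $P$ may be piecewise linear.

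## 1 Introduction

### 1.1 Motivation

When $p$ is comparable to $n$, discarding a fixed fraction of the data changes the risk of (1), so $k$-fold cross validation is biased. LOOCV avoids this at the price of $n$ fits. Wang, Zhou, Lu, Maleki and Mirrokni [1] proposed to approximate LOOCV from one fit, even for nonsmooth problems. They gave formulas for a nonsmooth loss with a smooth regularizer, and for a smooth loss with a nonsmooth regularizer. An advantage they sought over message passing methods was freedom from strong assumptions on the design.

Their program suggests a general question. Can leave-one-out predictions be recovered from one fit using only convexity and weak conditions on the data?

There are two obstacles. First, when both terms of (1) are piecewise linear, the correction weights of [1] are all zero or infinite (Section 3.1). Second, adding curvature to remove this degeneracy changes the estimator. Without strong convexity, a small change in the objective could move its minimizer far away.

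We overcome both obstacles.

- Theorem 1 gives one formula that is consistent for the exact leave-one-out predictions and for the out-of-sample error. It covers linear programs, minimum-norm interpolators and maximum-margin classifiers, as well as penalized least squares. Consistency of exact LOOCV for these estimators is part of the conclusion.
- Theorem 2 shows that the near-minimizers of (1) form a set of negligible diameter. This takes the place of strong convexity.
- Theorem 3 shows that, for a Lipschitz loss with a generalized LASSO penalty, the kernel smoothing of [1] with a small ridge term is also consistent. The bandwidth must decrease slowly enough with $n$, rather than being sent to zero first.

### 1.2 Other Related Work

ALO was analyzed for smooth problems in [2], and under support recovery conditions in [3]. In the proportional regime, nonsmooth regularizers were treated in [4] (elastic net), [5] (block penalties) and [6, 7]. The closest result is that of Bellec [7], who obtains error $O(n^{-1/2})$ for every finite, strongly convex regularizer. The results of [4–7] assume Gaussian features and a differentiable loss. They also assume strong convexity, apart from a square-loss example in [6]. Unlike ours, they provide rates.

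Tan and Bellec [8] allow both terms to be nonsmooth. They estimate the risk of a fixed number of primal-dual iterates, rather than that of the minimizer. Exact LOOCV with nonsmooth penalties is studied in [9], and the computation of ALO through Jacobians in [10]. For Gaussian designs, near-minimizers can be controlled by the convex Gaussian min-max theorem [11, 12]. Our proof uses no comparison with a Gaussian design.

Several ingredients are borrowed. The proximal equation for one added observation goes back to [13]. The variance bound for a divergence follows the second-order Stein method of [14]. Random linear tilts and the associated change of variables appear in differential privacy [15]. Our data-dependent tilt is an exponential mechanism in the sense of [16].

### 1.3 Notation

The matrix $X$ has rows $x_j^\top$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $f^*$ for the Fenchel conjugate. Dots denote scalar derivatives, and $\varphi$ is the standard Gaussian law or density. Limits are taken as $n\to\infty$. The constant $K\ge1$ does not depend on $n$, and $C$ may change from line to line.

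## 2 Preliminaries

### 2.1 Problem Description

The observations are independent copies of a pair $(x,y)$, whose law may depend on $n$. For classification, we multiply each feature vector by its label and set $y=1$.

The regularizer $R:\mathbb R^p\to[0,\infty]$ is any closed convex function with $R(0)=0$. It includes the tuning parameter and may depend on $n$.

The loss $\ell:\mathbb R\to[0,\infty]$ is a fixed closed convex function whose zero set $\mathcal I$ has left endpoint $0$. Shifts and a reflection bring any nonconstant closed convex loss that attains its minimum into this form. We allow two types.

- A *soft* loss satisfies $\ell(t)\le K(1+t^2)$. Examples are the square, Huber, quantile and hinge losses.
- A *hard* loss is $+\infty$ outside $\mathcal I$. Taking $\mathcal I=\{0\}$ gives interpolation, and $\mathcal I=[0,\infty)$ gives a hard margin.

Let $\hat\beta^{/i}$ solve (1) without observation $i$. Fix a bounded error function $d(y,u)$ that is Lipschitz in $u$, uniformly in $y$. Define

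$$\mathrm{loo}=\frac1n\sum_{i=1}^n d(y_i,x_i^\top\hat\beta^{/i}),\qquad \mathrm{Err}(\beta)=\mathbb E\,d(y,x^\top\beta).$$

### 2.2 Primal and Dual Correspondence

We call $(\hat\beta,\hat g)$ an *optimal pair* if

$$\hat g_j\in\partial\ell(x_j^\top\hat\beta-y_j)\ \text{ for all }j,\qquad -X^\top\hat g\in\partial R(\hat\beta).\tag{2}$$

For $h>0$, the Moreau envelope of the loss is

$$\ell_h(t)=\min_s\Big\{\ell(s)+\frac{(t-s)^2}{2h}\Big\}=\max_g\Big\{gt-\ell^*(g)-\frac h2g^2\Big\}.$$

Put $\ell_0=\ell$, and let $P_h$ be the objective (1) with loss $\ell_h$. We use three standard facts.

- **(M1)** The derivative $\dot\ell_h$ is nondecreasing, $1/h$-Lipschitz, and negative exactly on $(-\infty,0)$. Its absolute value is at most $|t|/h$ and is nonincreasing in $h$.
- **(M2)** We have $g=\dot\ell_h(t)$ if and only if $g\in\partial\ell(t-hg)$. Hence, for $\gamma\ge0$, the equation $g=\dot\ell_h(t-\gamma g)$ is equivalent to $g=\dot\ell_{h+\gamma}(t)$.
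- **(M3)** The function $\ell_h(t)$ is nonincreasing in $h$ and jointly convex on $\mathbb R\times[0,\infty)$.

### 2.3 Assumptions

We use the usual scaling, in which $\|x\|=O(1)$ and $\|\beta\|=O(\sqrt n)$. Write $\mathcal B=\{\beta:\|\beta\|\le B\sqrt n\}$.

**Assumption 1 (features).**

(a) $p\le Kn$, $\mathbb Ey^4\le K$, and $\mathbb E(x^\top v)^4\le K\|v\|^4/n^2$ for all $v$.

(b) For every deterministic sequence of matrices $0\preceq A\preceq I$, we have $x^\top Ax\ge\operatorname{tr}(A)/(Kn)-o_P(1)$.

**Assumption 2 (identifiability).** For all $B,\epsilon>0$ there is $\delta>0$ with the following property for large $n$. If $\beta_1,\beta_2\in\mathcal B$ and $\|\beta_1-\beta_2\|\ge\epsilon\sqrt n$, then the residuals $r_k=x^\top\beta_k-y$ satisfy

$$\mathbb P\big(\min(r_1,r_2)\le-\delta,\ \max(r_1,r_2)\ge0\big)\ge\delta.\tag{3}$$

For a hard loss we also require, for every $B$,

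$$\lim_{\delta\to0}\limsup_n\sup_{\beta\in\mathcal B}\mathbb P\big(0<\operatorname{dist}(x^\top\beta-y,\mathcal I)\le\delta\big)=0.\tag{4}$$

**Assumption 3 (scale).** With probability tending to one, $\min P\ge n/K$ and there is an optimal pair with $\|\hat\beta\|,\|\hat g\|\le K\sqrt n$. The same holds after one observation is removed.

Condition (3) says that distinct predictors give residuals of different signs with probability bounded away from zero. The bound $\min P\ge n/K$ excludes fitting the data at negligible cost. Some such condition is necessary: when $R=0$ and $p>n$, problem (1) does not determine out-of-sample predictions. Section 5 verifies the assumptions for standard models.

Minimizers need not be unique. We take $\hat\beta$ and $\hat\beta^{/i}$ to be any measurable choices of norm at most $K\sqrt n$, and zero if none exists. The choice of $\hat\beta^{/i}$ must not use observation $i$.

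## 3 Approximation through a Perturbed Problem

### 3.1 The First Example: A Linear Program

Take $\ell(t)=|t|$ and $R(\beta)=\lambda\|\beta\|_1$. Let $E$ be the support of $\hat\beta$, and let $V$ index the zero residuals. Add a ridge term $\mu\|\beta\|^2/2$ and apply the nonsmooth-loss formula of [1] on the active set. It predicts $x_i^\top\hat\beta+a_i\hat g_i$, where

$$a_i=\begin{cases}\mu^{-1}x_{i,E}^\top\big(I-X_{V,E}^\top(X_{V,E}X_{V,E}^\top)^{-1}X_{V,E}\big)x_{i,E},&i\notin V,\\[2pt] \big(\mu\,[(X_{V,E}X_{V,E}^\top)^{-1}]_{ii}\big)^{-1},&i\in V.\end{cases}$$

At a nondegenerate vertex, $X_{V,E}$ is square and invertible. Thus $a_i=0$ outside $V$, while $a_i\to\infty$ on $V$ as $\mu\to0$. The solution responds to a deletion by jumping between vertices, and a derivative at one vertex cannot detect these jumps.

### 3.2 General Case

Draw $\omega\sim N(0,I_p)$ independently of the data, and solve

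$$\hat\beta_h=\operatorname*{argmin}_\beta\;P_h(\beta)+\frac h2\|\beta-\omega\|^2.\tag{5}$$

This solution is a proximal map of $\omega$, so it is differentiable in $\omega$ almost everywhere. Set

$$H=\frac1h\,X\frac{\partial\hat\beta_h}{\partial\omega}X^\top,\qquad g_i=\dot\ell_h(x_i^\top\hat\beta_h-y_i),\qquad \ddot\ell_i=\ddot\ell_h(x_i^\top\hat\beta_h-y_i),$$

with $\ddot\ell_i=0$ where the derivative does not exist. Our estimates are

$$\tilde y_i=x_i^\top\hat\beta_h+\frac{H_{ii}}{1-\ddot\ell_iH_{ii}}\,g_i,\qquad \mathrm{alo}=\frac1n\sum_{i=1}^nd(y_i,\tilde y_i).\tag{6}$$

This is the usual ALO formula, applied to (5). In the example above,

$$H=X_{\cdot,E}\big(h^{-1}X_{V,E}^\top X_{V,E}+hI\big)^{-1}X_{\cdot,E}^\top,$$

where $E$ is now the support of $\hat\beta_h$ and $V$ indexes its residuals in $(-h,h)$. The cost is one fit and one matrix inversion.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $h\to0$ and $h^2\log n\to\infty$. Then, in probability,*

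$$\frac1n\sum_{i=1}^n\min\big\{1,|\tilde y_i-x_i^\top\hat\beta^{/i}|\big\}\to0,\qquad \mathrm{alo}-\mathrm{loo}\to0,\qquad \mathrm{alo}-\mathrm{Err}(\hat\beta)\to0.$$

The proof is in Appendix C.

**Remark 1.** The targets $\hat\beta^{/i}$, $\mathrm{loo}$ and $\mathrm{Err}(\hat\beta)$ all refer to the original problem (1). In particular, minimizing $\mathrm{alo}$ over a fixed finite grid of tuning parameters selects an estimator whose error is within $o_P(1)$ of the best on the grid.

**Remark 2.** The weights in (6) need not concentrate around a common value. For example, each observation may have its own random covariance matrix.

## 4 Equivalence Between the Perturbed and Original Problems

Define the set of near-minimizers

$$\mathcal N(s)=\{\beta\in\mathcal B:\ P_s(\beta)\le\inf P+sn\}.$$

Using $P_s$ in this definition allows small violations of hard constraints.

**Theorem 2.** *Under Assumptions 1–3, for every $B$ and every sequence $s_n\downarrow0$, we have $\operatorname{diam}\mathcal N(s_n)=o_P(\sqrt n)$.*

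The proof is in Appendix B. It uses only the full-data part of Assumption 3.

The idea is to compare the solutions obtained by adding the opposite tilts $\pm z^\top\beta$ to the objective. By duality, their dual vectors nearly agree. On the other hand, a dual variable is negative exactly when the corresponding leave-one-out residual is negative. If the two solutions were far apart, (3) would force many of these signs to disagree.

Two points need care. First, the dual variables must be large enough for their signs to matter. This follows from $\min P\ge n/K$ and the linearization of Appendix A. Second, an independent tilt will miss a single long, data-dependent direction of $\mathcal N(s)$. We therefore draw the tilt from a Gibbs measure that favours such directions, but depends only moderately on each observation.

## 5 Applications

### 5.1 Feature and Response Models

The conditions on $x$ in Assumption 1 hold, with a larger $K$, for

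$$x=x^0+U\xi/\sqrt n.\tag{7}$$

Here $x^0$ is any random vector obeying the fourth moment bound, and $U$ is any random matrix with singular values in $[1/K,K]$. The vector $\xi$ is independent of $(x^0,U)$. Its coordinates are independent and standardized, with fourth moments at most $K$. This includes binary features, heavy tails and mixtures.

We consider two models, in both of which Assumption 1 is in force.

*Regression.* Here $\mathcal I=\{0\}$, $\mathbb E(x^\top v)^2\ge\|v\|^2/(Kn)$, and $y=y^0+\varepsilon$. The noise $\varepsilon$ is independent of $(x,y^0)$ and has a fixed positive density. The dependence of $y^0$ on $x$ is arbitrary.

*Classification.* Here $\mathcal I=[0,\infty)$ and $y=1$. The one- and two-dimensional marginals of $\sqrt n\,x$ have densities that are uniformly bounded above, and uniformly bounded below on each compact set. An example is the mixture (7) with Gaussian $\xi$.

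### 5.2 LASSO, Fused LASSO and Nuclear Norm

**Proposition 1.** *Both models satisfy Assumption 2. They satisfy Assumption 3, with a larger $K$, under the following two conditions.*

1. *For a fixed $\lambda>0$, the regularizer is $\lambda\|\beta\|_1$, or $\lambda\sum_k|\beta_{k+1}-\beta_k|$, or $\lambda\sqrt{p_1}\|\beta\|_*$ on $p_1\times p_1$ matrices.*
2. *The loss is Lipschitz, or has a Lipschitz derivative, or is hard and $XX^\top\succeq I/K$ with probability tending to one.*

The proof is in Appendix D. The eigenvalue condition holds, for instance, if $\sqrt nX$ has i.i.d. standardized entries from a fixed law with four moments and $p/n$ tends to a limit above one [17].

Theorem 1 therefore applies to the quantile LASSO, the $\ell_1$ SVM, basis pursuit, minimum nuclear norm interpolation and the maximum $\ell_1$-margin classifier.

### 5.3 Kernel Smoothing

For the generalized LASSO, the random centre can be dropped and $h$ can be polynomially small.

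**Theorem 3.** *Suppose that Assumptions 1–3 hold, $\ell$ is Lipschitz, and $\|X\|\le K$ with probability tending to one. Let $R(\beta)=\|D\beta\|_1$, where $\|D\|\le K$ and $D$ has at most $Kn$ rows.*

*Convolve $\ell$ and the absolute value with $h^{-1}\phi(\cdot/h)$, where $\phi$ is a smooth, compactly supported probability density, and add $h\|\beta\|^2/2$. Let $\tilde y_i$ be the prediction after one Newton step from the solution of this problem toward its leave-$i$-out solution. If $h\to0$ and $nh^{12}\to\infty$, the conclusions of Theorem 1 hold.*

The proof is in Appendix C.

## 6 Discussion

Under Assumptions 1–3, convexity is enough to recover leave-one-out predictions from one fit. Smoothness and strong convexity can be supplied artificially, and Theorem 2 shows that this leaves the estimator asymptotically unchanged.

The results have limits. They give consistency but no rate, and we report no experiments on the choice of $h$ in finite samples. The error function is bounded and Lipschitz. Finally, the sign argument requires the loss to attain its minimum, so the logistic loss is not covered.

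## Appendix A. The Effect of Adding One Observation

This appendix uses only Assumption 1(a). That assumption gives $\mathbb E\|x\|^4\le K^3$. Hence $\mathbb E(x^\top x')^4\le K^4/n^2$ for an independent copy $x'$.

**Lemma A.1.** *Let $f:\mathbb R^p\to\mathbb R^p$ be $L$-Lipschitz, and let $\omega\sim N(0,I)$ be independent of $x$. Then*

$$\mathbb E\big(x^\top[\nabla f(\omega)-\mathbb E\nabla f(\omega)]x\big)^2\le4L^2\sqrt{p\,\mathbb E(x^\top x')^4}\le CL^2n^{-1/2}.$$

*Proof.* We may assume $L=1$ and $\mathbb Ef(\omega)=0$. Fix a matrix $M$ and put $v=Mf$. The Gaussian Poincaré inequality gives $\mathbb E\|v\|^2\le\|M\|_F^2$ and

$$\operatorname{Var}(\omega^\top v)\le\mathbb E\|v+\nabla f^\top M^\top\omega\|^2\le4\|M\|_F^2.$$

The second-order Stein identity [14], valid for Lipschitz $v$, gives

$$\mathbb E(\omega^\top v-\operatorname{div}v)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{tr}[(\nabla v)^2]\le2\|M\|_F^2.$$

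Hence $\operatorname{Var}\operatorname{tr}(M\nabla f)\le16\|M\|_F^2$.

Let $\mathcal C$ be the covariance matrix of $\operatorname{vec}\nabla f(\omega)$. We have shown $\|\mathcal C\|\le16$. Also $\operatorname{tr}\mathcal C\le p$, so $\|\mathcal C\|_F\le4\sqrt p$. The quantity to be bounded is the Frobenius inner product of $\mathcal C$ with $\mathbb E(x\otimes x)(x\otimes x)^\top$. The latter matrix has squared Frobenius norm $\mathbb E(x^\top x')^4$. Cauchy–Schwarz completes the proof. ∎

Now let $F$ be a fixed closed, proper, $\mu$-strongly convex function. The minimizer of $F(\beta)-z^\top\beta$ is $b(z)=\nabla F^*(z)$, which is monotone and $1/\mu$-Lipschitz.

Let $z=z_0+\sigma\omega$, with $z_0$ fixed and $\omega\sim N(0,I)$ independent of $(x,y)$. Let $\beta(z)$ minimize

$$F(\beta)-z^\top\beta+\ell_h(x^\top\beta-y),$$

and let $c$ be the amount by which the last term raises the minimum. Define

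$$u=x^\top b(z)-y,\qquad g=\dot\ell_h(x^\top\beta(z)-y),\qquad \gamma=x^\top\,\mathbb E_\omega[\nabla b(z)]\,x,$$

$$a=x^\top\nabla b(z-gx)\,x,\qquad e=x^\top\beta(z)-x^\top b(z)+\gamma g.$$

**Lemma A.2.**

*(i) The number $g$ lies between $0$ and $\dot\ell_h(u)$, so $|g|\le|u|/h$. Moreover,*

$$\|\beta(z)-b(z)\|\le|g|\,\|x\|/\mu,\qquad 0\le c\le\min\{gu,\ell(u)\},\qquad g=\dot\ell_{h+\gamma}(u+e).$$

*(ii) For $M\ge1$, with $C$ depending only on $K$,*

$$\mathbb E\big[(|e|+|a-\gamma|)\,\mathbf 1\{|g|\le M,\ \|x\|\le M\}\big]\le\frac{CM^2}{\mu\,n^{1/4}}\Big(1+\frac1{\mu h}\Big)\exp\Big(\frac{M^4}{\sigma^2}\Big).$$

*(iii) Almost surely $a=H/(1-\ddot\ell H)$, where $H=x^\top\nabla\beta(z)x$ and $\ddot\ell=\ddot\ell_h(x^\top\beta(z)-y)$.*

*Proof.* (i) The optimality condition gives $\beta(z)=b(z-gx)$. This yields the distance bound. It also yields the first claim, because $t\mapsto x^\top b(z-tx)$ is nonincreasing.

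Evaluating the new objective at $b(z)$ gives $c\le\ell(u)$. Its minimum also equals

$$\min_\beta\{F(\beta)-z^\top\beta+g(x^\top\beta-y)\}-\ell_h^*(g).$$

Evaluating this at $b(z)$ and using $\ell_h^*\ge0$ gives $c\le gu$. Finally, $g=\dot\ell_h(u+e-\gamma g)$, so (M2) applies.

(ii) Put $Q(w)=x^\top\nabla b(z_0+\sigma w)x-\gamma$. Lemma A.1 gives $\mathbb EQ(\omega)^2\le C\mu^{-2}n^{-1/2}$. Almost surely,

$$e=-\int_0^gQ(\omega-tx/\sigma)\,dt,\qquad a-\gamma=Q(\omega-gx/\sigma).$$

Condition on $(x,y)$ with $\|x\|\le M$. Let $\Xi(w)=\exp(M|w^\top x|/\sigma)$, so that $\int\Xi^2d\varphi\le2\exp(2M^4/\sigma^2)$.

For fixed $|t|\le M$, the vector $\omega-tx/\sigma$ has density at most $\Xi\varphi$. For $w=\omega-gx/\sigma$, the inverse map is

$$\omega=w+\dot\ell_h\big(x^\top b(z_0+\sigma w)-y\big)\,x/\sigma.$$

This map preserves each line parallel to $x$, and on each such line its slope lies in $[1,1+M^2/(\mu h)]$. Thus the law of $w$, restricted to $\{|g|\le M\}$, has density at most $(1+M^2/(\mu h))\,\Xi\varphi$. Cauchy–Schwarz now bounds both terms.

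(iii) Along a line $z_1+\mathbb Rx$, put $\psi(s)=x^\top b(z_1+sx)-y$ and $\Psi(s)=x^\top\beta(z_1+sx)-y$. Then

$$\Psi\big(s+\dot\ell_h(\psi(s))\big)=\psi(s),$$

and the argument on the left is a bi-Lipschitz function of $s$. The chain rule holds almost everywhere, since $\dot\psi=0$ almost everywhere on the preimage of a null set. It gives $H(1+\ddot\ell a)=a$, which is the claim. ∎

## Appendix B. Proof of Theorem 2

We may assume $B\ge K$. In this appendix, $C$ depends only on $K$ and $B$. Let $\mathcal G$ be the full-data event in Assumption 3, and put $\Phi(h)=\min_{\mathcal B}P_h$. Inserting $\hat g$ into the dual formula for $\ell_h$ and using (2) gives

$$\Phi(h)\ge\Phi(0)-hK^2n/2\quad\text{on }\mathcal G,\qquad\text{where }\Phi(0)=\min P.\tag{8}$$

### B.1 Reduction to a Smooth Loss

**Proposition B.1.** *There is $h_0>0$ with the following property. For every $\epsilon\in(0,1)$ there is $\tau\in(0,1]$ such that, for every fixed $h\in(0,h_0]$, the set*

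$$\mathcal M_h=\{\beta\in\mathcal B:P_h(\beta)\le\Phi(h)+\tau hn\}$$

*satisfies $\limsup_n\mathbb E(\operatorname{diam}\mathcal M_h)^2/n\le C\epsilon$.*

It is essential that $\tau$ does not depend on $h$.

*Proof of Theorem 2 from Proposition B.1.* Work on $\mathcal G$. By (M3) and (8), $\Phi$ is convex, nonincreasing and $(K^2n/2)$-Lipschitz. Therefore

$$q(h)=\frac{\Phi(0)-\Phi(h)}{hn}$$

is nonincreasing, with values in $[0,K^2/2]$. Take $J=\lceil2K^2/\tau\rceil$ and $h_j=2^{-j}h_0$ for $1\le j\le J$. At least half of these scales satisfy $q(h_j)-q(2h_j)\le\tau/2$.

Let $h$ be such a scale, and let $\beta^\circ$ minimize $P_{2h-s_n}$ over $\mathcal B$. For $\beta\in\mathcal N(s_n)$, joint convexity gives

$$P_h\Big(\frac{\beta+\beta^\circ}2\Big)\le\frac{\Phi(0)+\Phi(2h)}2+Cs_nn=\Phi(h)+hn\,[q(h)-q(2h)]+Cs_nn.$$

For large $n$, this midpoint lies in $\mathcal M_h$. Thus $\operatorname{diam}\mathcal N(s_n)\le2\operatorname{diam}\mathcal M_h$, and so

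$$(\operatorname{diam}\mathcal N(s_n))^2\le\frac8J\sum_{j\le J}(\operatorname{diam}\mathcal M_{h_j})^2\quad\text{on }\mathcal G.$$

Take expectations, let $n\to\infty$, and then let $\epsilon\to0$. ∎

The rest of this appendix proves Proposition B.1. The numbers $h$, $\tau$ and $\sigma^2:=\tau h$ stay fixed as $n\to\infty$. The $o(\cdot)$ terms and the meaning of "large $n$" may depend on them.

### B.2 Tilted Problems

Let $k=\lceil\sigma^2n\rceil$. We take $h_0\le\min\{1/4,K^{-3}\}$, so that $n-k\ge n/2$ for large $n$. For $n-k\le m\le n$, define

$$F_m(\beta)=\sum_{j\le m}\ell_h(x_j^\top\beta-y_j)+R(\beta)+\frac{\sigma^2}2\|\beta\|^2\quad(\beta\in\mathcal B),$$

and set $F_m=\infty$ outside $\mathcal B$. Put $G_m=F_m^*$ and $\beta_m(z)=\nabla G_m(z)\in\mathcal B$. Let $g^m(z)\in\mathbb R^m$ have entries $\dot\ell_h(x_j^\top\beta_m(z)-y_j)$. Finally, let

$$T_m(z)=G_m(z)+G_m(-z)-2G_n(0),\qquad \Delta_m(z)=\nabla T_m(z)=\beta_m(z)-\beta_m(-z).$$

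The function $T_m$ is even, convex and $2B\sqrt n$-Lipschitz. It is nonincreasing in $m$, and $0\le T_m(z)\le T_m(2z)$.

**Lemma B.2.** *The first inequality below always holds. The other two hold on $\mathcal G$.*

$$h\|g^m(z)-g^m(-z)\|^2\le2T_m(2z),\tag{9}$$

$$\|g^m(z)\|^2+\|g^m(-z)\|^2\le2T_m(z)/h+4K^2n,\tag{10}$$

$$\sum_{j\le m}\big(|g_j^m(z)|+|g_j^m(-z)|\big)|y_j|\ge n/K-T_m(z).\tag{11}$$

*Proof.* By (M1), the left side of (9) is at most

$$\sum_{j\le m}\big(g^m_j(z)-g^m_j(-z)\big)\,x_j^\top\Delta_m(z).$$

The optimality conditions and the monotonicity of subdifferentials bound this by $2z^\top\Delta_m(z)$. By convexity, $z^\top\Delta_m(z)\le T_m(2z)-T_m(z)$. This proves (9).

For $g=g^m(z)$, the saddle point property gives, for every $\beta\in\mathcal B$,

$$-G_m(z)\le\sum_{j\le m}\big[g_j(x_j^\top\beta-y_j)-\ell^*(g_j)\big]-\frac h2\|g\|^2+R(\beta)+\frac{\sigma^2}2\|\beta\|^2-z^\top\beta.$$

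At $\beta=\hat\beta$, the right side is at most $\Phi(0)-h\|g\|^2/2+hK^2n/2-z^\top\hat\beta$. At $\beta=0$, it is at most $\sum_j|g_jy_j|$.

Add each bound to its counterpart for $-z$. Then use (8) in the form

$$-G_n(0)\ge\Phi(0)-hK^2n/2\ge n/(2K).$$

This proves (10) and (11). ∎

We will apply Lemma A.2 conditionally, with $F=F_{m-1}$ and $\mu=\sigma^2$. Whenever observation $m$ is independent of the tilt and of the earlier observations, its leave-one-out residual satisfies $\mathbb Eu^4\le C$. Since $|g|\le|u|/h$, part (ii) gives $e=o_P(1)$. Consequently,

$$g=\dot\ell_{h+\gamma}(u)+o_P(1),\qquad (h+\gamma)|g|\le|u|+o_P(1).\tag{12}$$

### B.3 An Independent Gaussian Tilt

**Lemma B.3.** *Let $z\sim N(0,8\sigma^2I)$ be independent of the data. If $h_0$ is small in terms of $K$ and $B$, then $\mathbb ET_{n-k}(z)\le C\sigma^2n$ for large $n$.*

*Proof.* By Gaussian integration by parts,

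$$\bar\gamma_m:=\frac1n\operatorname{tr}\mathbb E_z\nabla\beta_m(z)=\frac{\mathbb E_z\,z^\top\beta_m(z)}{8\sigma^2n}.$$

We have $\bar\gamma_m\le K/\sigma^2$. Since $T_n(0)=0$, convexity gives $\mathbb E_zT_n(z)\le16\sigma^2n\bar\gamma_n$.

We first bound $\mathbb E\bar\gamma_n$. The Lipschitz bound on $T_n$ gives $\mathbb E_zT_n(z)\le n/(2K)$ for small $h_0$. Average (11) over $z$, multiply by $\bar\gamma_n\mathbf 1_{\mathcal G}$, and use exchangeability. With $g=g^n_n(z)$, this yields

$$\mathbb E\bar\gamma_n\le4K\,\mathbb E[\bar\gamma_n|g\,y_n|]+o(1).$$

The distance bound in Lemma A.2(i) implies $\bar\gamma_n-\bar\gamma_{n-1}=o_P(1)$. Assumption 1(b) implies $\bar\gamma_{n-1}\le K\gamma+o_P(1)$. By (12),

$$\bar\gamma_n|g\,y_n|\le K|u\,y_n|+o_P(1).$$

The left side is at most $K|u\,y_n|/(h\sigma^2)$, which is bounded in $L^2$. We may therefore take expectations. This gives $\mathbb E\bar\gamma_n\le C$, and hence $\mathbb ET_n(z)\le C\sigma^2n$.

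Now put $W=\mathbb ET_{n-k}(z)$, which is finite. For $m>n-k$, the bound $c\le gu$, exchangeability and (10) give

$$\mathbb ET_{m-1}(z)-\mathbb ET_m(z)\le C\Big(\frac{\mathbb E\|g^m(z)\|^2}m\Big)^{1/2}\le C\Big(1+\frac W{hn}\Big)^{1/2}.$$

The event $\mathcal G^c$ contributes $o(1)$ here, uniformly in $m$, because each dual coordinate has fourth moment at most $C/h^4$.

Sum over $m$ and use $\sigma^2\le h$. The number $w=W/(\sigma^2n)$ then satisfies $w\le C+C\sqrt{1+w}$. Hence $w\le C$. ∎

### B.4 A Data-Dependent Tilt

Set $\eta=1/\epsilon$. From now on $z=\sigma(\omega+\omega')$, where $\omega'\sim N(0,I)$ is independent of everything else. Define

$$S_m(\omega)=\mathbb E_{\omega'}T_m(z),\qquad \Lambda_m=\log\int\exp(\eta S_m)\,d\varphi,\qquad d\nu_m=\exp(\eta S_m-\Lambda_m)\,d\varphi.$$

The constant $G_n(0)$ cancels in $\nu_m$. Thus $\nu_m$ is a symmetric function of the first $m$ observations alone.

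Let $W_2$ be the quadratic Wasserstein distance. The Gaussian transportation inequality [18] and logarithmic Sobolev inequality [19] state that

$$W_2^2(\nu,\varphi)\le2\,\mathrm{KL}(\nu\|\varphi)\le\int\Big\|\nabla\log\frac{d\nu}{d\varphi}\Big\|^2d\nu.$$

Hence $W_2(\nu_m,\varphi)\le\eta\sigma(\mathbb E_{\nu_m}\|\Delta_m(z)\|^2)^{1/2}$. The subscript gives the law of $\omega$, and the data are held fixed.

The map $\omega\mapsto T_m(2z)$ is $4\sigma B\sqrt n$-Lipschitz. Also $\Lambda_m\le\eta\,\mathbb E_{\nu_m}S_m$, because $\mathrm{KL}\ge0$. Therefore

$$\frac{\Lambda_m}\eta\le\mathbb E_{\nu_m}T_m(2z)\le\mathbb E_\varphi T_{n-k}(2z)+4B\eta\sigma^2\sqrt n\,\big(\mathbb E_{\nu_m}\|\Delta_m(z)\|^2\big)^{1/2}.\tag{13}$$

Let $\mathsf P$, with expectation $\mathsf E$, be the following law. Draw the data, draw $m$ uniformly from $\{n-k+1,\dots,n\}$, and then draw $\omega\sim\nu_m$. By (13), Lemma B.3 and $\|\Delta_m\|\le2B\sqrt n$,

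$$\mathsf E\,T_m(2z)\le C\eta\sigma^2n,\qquad \mathbb E\Lambda_{n-k}\le C\eta^2\sigma^2n.\tag{14}$$

Any $\beta,\beta'\in\mathcal M_h$ minimize $F_n$ to within $C\sigma^2n$. It follows that

$$T_m(z)\ge T_n(z)\ge z^\top(\beta-\beta')-C\sigma^2n.$$

Computing a Gaussian moment generating function gives

$$\Lambda_m\ge\tfrac12\eta^2\sigma^2(\operatorname{diam}\mathcal M_h)^2-C\eta\sigma^2n.$$

Combining this with (13) and Lemma B.3, we obtain

$$\frac{\mathbb E(\operatorname{diam}\mathcal M_h)^2}n\le C\epsilon+C\Big(\frac{\mathsf E\|\Delta_m(z)\|^2}n\Big)^{1/2}.$$

Since $\|\Delta_m\|\le2B\sqrt n$, the next lemma completes the proof of Proposition B.1.

### B.5 Opposite Tilts Give the Same Solution

**Lemma B.4.** *Let $\mathcal E=\{\|\Delta_m(z)\|>2\epsilon\sqrt n\}$. If $\tau$ is small enough, independently of $h$, then $\mathsf P(\mathcal E)\le\epsilon^2$ for large $n$.*

*Proof.* Suppose that $\mathsf P(\mathcal E)>\epsilon^2$ along a subsequence. The positive constants $\delta_i$ and $M_i$ below depend on $\epsilon$, $K$, $B$, the loss and Assumption 2. They do not depend on $\tau$, $h$ or $n$.

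**Step 1: decoupling observation $m$.** Define $\mathsf Q$ like $\mathsf P$, but with $\omega\sim\nu_{m-1}$. Under $\mathsf Q$, observation $m$ is independent of the earlier observations and of $z$. The likelihood ratio is

$$\frac{d\mathsf P}{d\mathsf Q}=\exp(\Lambda_{m-1}-\Lambda_m-\eta\bar c),\qquad \bar c:=S_{m-1}(\omega)-S_m(\omega)\ge0.$$

The increments $\Lambda_{m-1}-\Lambda_m$ are nonnegative and telescope, and $\Lambda_n\ge0$. By (14), their mean is at most $C\eta^2$. Thus, for every event $\mathcal A$ and every $M>0$,

$$e^{-\eta M}\,\mathsf Q(\mathcal A\cap\{\bar c\le M\})\le\mathsf P(\mathcal A)\le e^M\mathsf Q(\mathcal A)+C\eta^2/M.\tag{15}$$

**Step 2: the dual variables agree and are not negligible.** Put $g_\pm=g^m_m(\pm z)$. By exchangeability, (9), (10) and (14),

$$\mathsf E(g_+-g_-)^2\le C\eta\tau,\qquad \mathsf E[g_\pm^2\mathbf 1_{\mathcal G}]\le C\eta.\tag{16}$$

Let $Y=(|g_+|+|g_-|)\mathbf 1_{\mathcal E\cap\mathcal G}$. The event $\mathcal E\cap\mathcal G$ is symmetric in the first $m$ observations. So (11) and (14) give, for small $\tau$,

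$$\mathsf E[Y|y_m|]\ge\mathsf P(\mathcal E\cap\mathcal G)/K-C\eta\tau\ge\epsilon^2/(2K).$$

By Hölder's inequality, $\mathsf EY^{4/3}$ is bounded below. By (16), $\mathsf EY^2$ is bounded above. The Paley–Zygmund and Chebyshev inequalities then give $\delta_1>0$ such that

$$\mathsf P(3\delta_1\le Y\le1/\delta_1)\ge2\delta_1.$$

For small $\tau$, (16) also gives $\mathsf P(|g_+-g_-|>\delta_1)\le\delta_1$. Hence the event

$$\mathcal E_1=\mathcal E\cap\{\delta_1\le|g_\pm|\le1/\delta_1\text{ for both signs}\}$$

has $\mathsf P(\mathcal E_1)\ge\delta_1$. The upper bound in (15) gives $\mathsf Q(\mathcal E_1)\ge\delta_2$.

**Step 3: an event that does not involve observation $m$.** Work under $\mathsf Q$. Let $\mathcal F$ be generated by $m$, $\omega$ and the first $m-1$ observations. Define

$$u_\pm=x_m^\top\beta_{m-1}(\pm z)-y_m,\qquad A_\pm=\mathbb E_{\omega'}\nabla^2G_{m-1}(\pm z),$$

$$\Gamma_\pm=h+x_m^\top A_\pm x_m,\qquad \bar\Gamma_\pm=h+\operatorname{tr}(A_\pm)/n.$$

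The numbers $\bar\Gamma_\pm$ are $\mathcal F$-measurable. Apply (12) conditionally on $\mathcal F$, with $z_0=\pm\sigma\omega$. Together with Assumption 1, it gives

$$g_\pm=\dot\ell_{\Gamma_\pm}(u_\pm)+o_P(1),\qquad \mathsf Q\Big(\Gamma_\pm\ge\frac{\bar\Gamma_\pm}{2K}\Big)\to1,\qquad \mathbb E_{\mathsf Q}[\Gamma_\pm\mid\mathcal F]\le K\bar\Gamma_\pm.\tag{17}$$

On $\mathcal E_1$, outside an event of vanishing probability, we therefore have

$$\delta_1/2\le|\dot\ell_{\Gamma_\pm}(u_\pm)|\le2/\delta_1,\qquad \bar\Gamma_\pm\le4K|u_\pm|/\delta_1.$$

The second bound uses (M1). Since $\mathbb E_{\mathsf Q}u_\pm^4\le C$, it bounds $\bar\Gamma_\pm$ above by a constant, outside an event of probability $\delta_2/8$.

For a hard loss, $|\dot\ell_\Gamma(u)|=\operatorname{dist}(u,\mathcal I)/\Gamma$. The first bound then gives

$$0<\operatorname{dist}(u_\pm,\mathcal I)\le2\Gamma_\pm/\delta_1.$$

By (4), this bounds $\Gamma_\pm$ below by a constant, outside an event of probability $\delta_2/8$. Markov's inequality and the last part of (17) transfer the lower bound to $\bar\Gamma_\pm$, outside one more such event.

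Finally, Lemma A.2(i) gives $\|\Delta_m(z)-\Delta_{m-1}(z)\|=o_P(\sqrt n)$.

Let $\mathcal H\in\mathcal F$ be the event that $\bar\Gamma_\pm\le M_1$ and, for a hard loss, also $\bar\Gamma_\pm\ge1/M_1$. We have shown that, for a suitable $M_1$, the event

$$\mathcal E_2=\mathcal H\cap\{\|\Delta_{m-1}(z)\|\ge\epsilon\sqrt n\}$$

has $\mathsf Q(\mathcal E_2)\ge\delta_2/2$.

**Step 4: the dual variables disagree.** Condition on $\mathcal F$ and $\omega'$, and apply (3). For some $\delta_3>0$,

$$\mathsf Q\big(\mathcal E_2\cap\{\min(u_+,u_-)\le-\delta,\ \max(u_+,u_-)\ge0\}\big)\ge4\delta_3.\tag{18}$$

On $\mathcal H$, (17) gives $\Gamma_\pm\le M_2$ outside an event of probability $\delta_3$. Put $\delta_4=|\dot\ell_{M_2}(-\delta)|/2>0$. On the event in (18), if $\Gamma_\pm\le M_2$, then (M1) and (17) show that one dual variable is at most $-2\delta_4+o_P(1)$. The other is nonnegative by Lemma A.2(i).

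It remains to bound $\bar c=\mathbb E_{\omega'}(c_++c_-)$, where $c_\pm$ are the increments in Lemma A.2. For a soft loss, $c_\pm\le K(1+u_\pm^2)$. For a hard loss, on $\mathcal H$,

$$c_\pm\le|g_\pm u_\pm|\le2KM_1u_\pm^2+o_P(1).$$

Here $c_\pm\le u_\pm^2/h$ is bounded in $L^2$, so we may take expectations. In both cases, $\mathbb E_{\mathsf Q}[\bar c\,\mathbf 1_{\mathcal H}]$ is bounded independently of $h$ and $\tau$ for large $n$. Hence $\bar c\le M_3$ on $\mathcal H$, outside an event of probability $\delta_3$.

It follows that

$$\mathsf Q\big(|g_+-g_-|\ge\delta_4,\ \bar c\le M_3\big)\ge\delta_3.$$

The lower bound in (15), together with (16), now gives

$$\delta_4^2\,\delta_3\,e^{-\eta M_3}\le\mathsf E(g_+-g_-)^2\le C\eta\tau.$$

The left side does not depend on $\tau$ or $h$. For small $\tau$ this is a contradiction. ∎

## Appendix C. Proofs of Theorems 1 and 3

### C.1 Proof of Theorem 1

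**The perturbed solution is a near-minimizer.** By (M2), $g_j\in\partial\ell(x_j^\top\hat\beta_h-y_j-hg_j)$. Also $-X^\top g-h(\hat\beta_h-\omega)\in\partial R(\hat\beta_h)$. Comparing these with (2) by monotonicity gives

$$\langle\hat\beta_h-\omega,\hat\beta_h-\hat\beta\rangle+\langle g,g-\hat g\rangle\le0.$$

Thus $(\hat\beta_h,g)$ lies in the ball whose diameter joins $(\omega,0)$ to $(\hat\beta,\hat g)$. With probability tending to one, we therefore have $\|\hat\beta_h\|,\|g\|\le B\sqrt n$ for some $B=B(K)$, and

$$P_h(\hat\beta_h)\le P(\hat\beta)+\frac h2\|\hat\beta-\omega\|^2\le\min P+Chn.$$

So both $\hat\beta_h$ and $\hat\beta$ belong to $\mathcal N(Ch)$.

The same argument applies to $\hat\beta_h^{/i}$, the solution of (5) without observation $i$. Apply Theorem 2 with $n$ and with $n-1$ observations. Uniformly in $i$,

$$\|\hat\beta_h-\hat\beta\|=o_P(\sqrt n),\qquad \|\hat\beta_h^{/i}-\hat\beta^{/i}\|=o_P(\sqrt n).\tag{19}$$

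**Leave-one-out predictions.** By exchangeability, $\mathbb P(|g_i|>M)\le B^2/M^2+o(1)$. Apply Lemma A.2 conditionally on the other observations, with $\mu=\sigma=h$ and $z_0=0$. Part (iii) gives

$$\tilde y_i-x_i^\top\hat\beta_h^{/i}=e+(a-\gamma)g_i.$$

For fixed $M$, the bound in part (ii) is $O\big(n^{-1/4}h^{-3}\exp(M^4/h^2)\big)$. This tends to zero because $h^2\log n\to\infty$. Hence $\tilde y_i-x_i^\top\hat\beta_h^{/i}=o_P(1)$.

The vector $x_i$ is independent of $\hat\beta_h^{/i}-\hat\beta^{/i}$. So (19) and Assumption 1(a) give $x_i^\top(\hat\beta_h^{/i}-\hat\beta^{/i})=o_P(1)$. Taking expectations of the truncated errors proves the first two claims.

**Out-of-sample error.** We use the covariance argument of [20]. Put

$$V_i=d(y_i,x_i^\top\hat\beta_h^{/i})-\mathrm{Err}(\hat\beta_h^{/i}).$$

The function $\mathrm{Err}$ is $(C/\sqrt n)$-Lipschitz. The dual variables are $O_P(1)$ with either $n$ or $n-1$ observations. By Lemma A.2(i), deleting one more observation therefore moves the perturbed solution by $O_P(1/h)=o_P(\sqrt n)$.

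In $V_1$ and $V_2$, replace the solutions by the one that omits both observations $1$ and $2$. This changes each variable by $o_P(1)$. After the replacement they are centred and conditionally independent. Since they are bounded, $\mathbb EV_1V_2\to0$, and so $n^{-1}\sum_iV_i\to0$ in $L^2$.

Finally, $\mathrm{Err}(\hat\beta_h^{/i})-\mathrm{Err}(\hat\beta)=o_P(1)$ by the deletion bound and (19). This proves the last claim. ∎

### C.2 Proof of Theorem 3

Kernel smoothing changes $P$ uniformly by at most $Chn$. Hence, with probability tending to one, the new solution $\check\beta$ satisfies $\|\check\beta\|^2\le Cn$ and $P(\check\beta)\le\min P+Chn$. The same holds after a deletion, and the dual variables are bounded because $\ell$ is Lipschitz. By Section C.1, only the accuracy of the Newton step remains to be checked. We use a Taylor argument in the style of [2].

Write the smoothed leave-$i$-out objective as

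$$F(\beta)=\sum_jf_j(w_j^\top\beta)+\frac h2\|\beta\|^2,$$

and let $b$ be its minimizer. We have $|f_j'''|\le C/h^2$. The matrix $W$ with rows $w_j^\top$ has $O(n)$ rows, and $\|W\|\le C$ with probability tending to one. Moreover, $\nabla F(\check\beta)=-gx_i$ with $|g|\le C$.

Let $v=\nabla^2F(b)^{-1}x_i$ and $\zeta=n^{-1/4}/h$. Conditioning on the other observations, Assumption 1(a) gives $\|Wv\|_4=O_P(\zeta)$. Taylor's theorem and strong convexity give

$$\|\check\beta-b+gv\|\le h^{-1}\|\nabla F(b-gv)+gx_i\|=O_P(\zeta^2h^{-3}).$$

For $v'=\nabla^2F(\check\beta)^{-1}x_i$, the resolvent identity gives

$$\|v'-v\|\le Ch^{-3}\|W(\check\beta-b)\|_4\|Wv\|_4=O_P(\zeta^2h^{-3}+\zeta^3h^{-6}).$$

Both bounds vanish when $nh^{12}\to\infty$. The Newton iterate $\check\beta+gv'$ is therefore within $o_P(1)$ of $b$. Since $\|x_i\|=O_P(1)$, their predictions differ by $o_P(1)$. ∎

## Appendix D. Verification of the Assumptions

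**The features (7).** The fourth moment bound follows from the independence of the coordinates of $\xi$. Given $(x^0,U)$, the form $x^\top Ax$ has mean at least $\operatorname{tr}(A)/(K^2n)$ and variance at most $C(1+\|x^0\|^2)/n$. This proves Assumption 1(b).

**Assumption 2 in regression.** By the Paley–Zygmund inequality, $|x^\top(\beta_1-\beta_2)|\ge c\epsilon$ with probability at least $c$. Outside an event of probability $c/2$, both numbers $x^\top\beta_k-y^0$ lie in a fixed compact interval. The noise then falls in the upper half of the interval between them with probability bounded below. This gives (3). Condition (4) holds because $\varepsilon$ has a fixed density.

**Assumption 2 in classification.** Put $b_k=\beta_k/\sqrt n$, ordered so that $\|b_2\|\ge\|b_1\|$. The point $q=b_2/\|b_2\|^2$ satisfies

$$\|q\|\le2/\epsilon,\qquad q^\top b_2=1,\qquad q^\top b_1\le1-\epsilon^2/(2B^2).$$

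Project $\sqrt n\,x$ onto a plane containing $b_1$ and $b_2$. On a half-disc of radius $\epsilon^2/(4B^3)$ about $q$, we have $r_2\ge0$ and $r_1\le-\epsilon^2/(4B^2)$. This gives (3).

For (4), use Chebyshev's inequality if $\|\beta\|\le\sqrt{\delta n}$, and the upper bound on the density otherwise.

**A property of the regularizers.** Let $Z=\sum_j\varsigma_jx_j$, where the $\varsigma_j$ are independent random signs. We claim that for every $\theta>0$ there is $C_\theta$ such that, for large $n$,

$$\mathbb E\operatorname{dist}\big(Z,C_\theta\,\partial R(0)\big)\le\theta\sqrt n.\tag{20}$$

Note that $\mathbb E(Z^\top v)^4\le3K\|v\|^4$.

- *LASSO.* Clip the coordinates of $Z$ at level $T$. The mean squared error is at most $Cp/T^2$.
- *Fused LASSO.* Let $D$ be the difference matrix, and let $\Pi$ average over blocks of length $L$. Then $\mathbb E\|\Pi Z\|^2\le C\lceil p/L\rceil$. Also $Z-\Pi Z=D^\top w$, where each $w_k$ is a linear form in $Z$ of norm at most $\sqrt L$. Clipping $w$ at level $T$ adds mean squared error at most $CL^2p/T^2$.
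- *Nuclear norm.* View $x_j$ and $Z$ as matrices. The noncommutative Khintchine inequality [21] and Assumption 1(a) give
$$\mathbb E\operatorname{tr}[(ZZ^\top)^2]\le C\,\mathbb E\Big(\Big\|\sum_jx_jx_j^\top\Big\|_F^2+\Big\|\sum_jx_j^\top x_j\Big\|_F^2\Big)\le C(p_1^3+n).$$
Clipping the singular values at $T\sqrt{p_1}$ gives mean squared error at most $Cn/T^2$.

Taking $L$ and then $T$ large proves (20).

**Assumption 3.** We use the small-ball method [22]. Let $\psi=\min\{1,\operatorname{dist}(\cdot,\mathcal I)\}$. Consider pairs $(b,\alpha)$ with $\alpha\ge0$ and $\|b\|^2/n+\alpha^2=1$. For some $\delta>0$, all such pairs satisfy

$$\mathbb E\psi(x^\top b-\alpha y)\ge3\delta.$$

In regression, this follows from Paley–Zygmund, since the second moment is bounded below and the fourth above. In classification, it follows from the lower bound on the density.

Now restrict to $R(b)\le c_0n$. By symmetrization, contraction and (20), the expected largest downward deviation of the empirical mean of $\psi$ is at most $2(C_\theta c_0+\theta)+o(1)$. Choose $\theta$ and then $c_0$ small, and apply the bounded differences inequality. With probability tending to one, every such pair has $\psi(x_j^\top b-\alpha y_j)\ge\delta$ for at least $\delta n$ observations.

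For any $\beta$, put $t=(1+\|\beta\|^2/n)^{1/2}$ and $(b,\alpha)=(\beta,1)/t$. If $R(b)>c_0n$, convexity gives $R(\beta)\ge c_0tn$. Otherwise, at least $\delta n$ residuals lie at distance at least $\delta t$ from the cone $\mathcal I$. In both cases,

$$P(\beta)\ge c\,n\,(1+\|\beta\|^2/n)^{1/2}.\tag{21}$$

It remains to show that $\min P\le Cn$ and $\|\hat g\|\le C\sqrt n$ with probability tending to one.

For a soft loss, $\min P\le P(0)\le Cn$. The dual bound is immediate if $\ell$ is Lipschitz. If $\dot\ell$ is Lipschitz, it follows from $\dot\ell^2\le C\ell$.

For a hard loss, the minimum Euclidean norm solution of $X\beta=y$ has norm at most $C\sqrt n$. Each of the three regularizers is $C\sqrt n$-Lipschitz. This gives $\min P\le Cn$ and $\|\hat g\|\le\sqrt K\|X^\top\hat g\|\le C\sqrt n$.

In each case (21) shows that a minimizer exists. A dual vector exists because $R$ is finite and $\ell$ is finite or polyhedral. Finally, (21) gives $\|\hat\beta\|\le C\sqrt n$ and $\min P\ge cn$. The same argument applies with one observation removed, which proves Proposition 1. ∎
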